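\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\En}{\widehat{\mathsf{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{An Elementary Proof of the Limit Theorem for the Proportional\\ Mean Residual Life Model under Case-cohort Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the limit theorem of Ma, Shi and Zhou for case-cohort estimators in the proportional mean residual life model. Conditioning on the subcohort makes the observations independent. One integration by parts, on a partition of the time axis, handles both the non-predictable weights and the shrinking risk set. No finite-population or functional central limit theorem is quoted. The printed statement is false in some cases, because of the right tail, covariate-dependent censoring and a misplaced weight. We prove the corrected statement and show why each correction is needed.
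\end{abstract}

\section{Introduction}

The mean residual life of a survival time $T$ given a covariate vector $Z$ is $m(t|Z)=\E(T-t\mid T>t,Z)$. In the model of Oakes and Dasu \cite{OD},
\begin{equation}\label{model}
m(t|Z)=m_0(t)\exp(\beta^\top Z).
\end{equation}
Chen and Cheng \cite{CC} fitted this model to censored data by counting process equations. Ma, Shi and Zhou \cite{MSZ} weighted those equations for the case-cohort design of Prentice \cite{Pr}, in which $Z$ is measured only on the failures and on a random subcohort. Their Theorem~1 asserts consistency, asymptotic normality with an estimable variance, and weak convergence of the baseline estimator. Jin, Zeleniuch-Jacquotte and Liu \cite{JZL} later treated a wider family of models; we have seen only the abstract of that work.

A proof has three difficulties to meet. The subcohort indicators are dependent, the weights depend on the future, and the risk set usually empties at the end of the range of integration. The argument in \cite{MSZ} refers to \cite{KL,LT} for the sampling and to \cite{Po} for a functional limit theorem. It replaces non-predictable integrands by their limits without proof, and it does not treat the variance estimators. General empirical process methods exist for the first difficulty \cite{BW,SW} and for the second \cite{NW}, but the applications in \cite{NW} keep the at-risk probability away from zero. The third difficulty has required separate work even without covariates \cite{Gi,HW}.

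Our proof replaces this machinery by three observations.
\begin{enumerate}
\item Given the subcohort indicators, a weighted average is an exactly unbiased sum of independent terms. The ordinary central limit theorem applies to it.
\item After a change in the order of integration, $\beta$ enters the estimating function only through $e^{-\beta^\top Z}$. Existence and consistency then follow by bounded convergence and contraction.
\item Cut the time axis where the expected number at risk is proportional to $1^4,2^4,3^4,\dots$. On the $j$th piece, Chebyshev's inequality bounds the relative error of each random integrand by a multiple of $1/j$. Since $\sum j^{-2}<\infty$, the Cauchy--Schwarz inequality lets us replace the integrands by their limits over the whole range at once.
\end{enumerate}
The third is the main point. The first is close to the viewpoint of Chen and Lo \cite{CL}, and we claim no novelty for it. Replacing integrands of bounded variation on a fixed interval is a familiar step; see \cite{LWYY}. The identities \eqref{D} and \eqref{U} below are those of \cite{CC,MSZ}, with a remainder restored.

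Section 2 states the theorem and explains how it differs from the printed one. Section 3 gives counterexamples to the printed version, Section 4 concludes, and the Appendix contains the full proof.

\section{Estimating Equations and Theoretical Results}

Let $T>0$ and the censoring time $C$ be independent given $Z$. Put $X=\min(T,C)$, $\delta=I(T\le C)$, $N(t)=\delta I(X\le t)$ and $Y(t)=I(X\ge t)$. Assume that $\tau=\inf\{t:\Pr(X>t)=0\}$ is positive and finite. The cohort consists of $n$ independent copies of $(X,\delta,Z)$. A simple random subcohort of size $\tilde n=n\hat p$, with indicators $\xi_i$, is drawn independently of them. For a function $f$ of one subject's data, write
\[
\En f=\frac1n\sum_{i=1}^n\pi_if_i,\qquad \pi_i=\delta_i+(1-\delta_i)\xi_i/\hat p .
\]
Integrals without limits are over $[0,\tau)$, $\int_t^\tau$ is over $(t,\tau)$, and $0/0=0$. Define
\begin{gather*}
C_n=\En Y,\qquad \bar Z=\frac{\En(ZY)}{C_n},\qquad B_n(t;\beta)=\frac{\En\{Y(t)e^{-\beta^\top Z}\}}{C_n(t)},\qquad \Lambda_n(t)=\En\int_0^t\frac{dN}{C_n},\\
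S_n=e^{-\Lambda_n},\qquad q_n(t)=\En\int_0^t\frac{Z-\bar Z}{S_n}\,dN,\qquad \tilde Z=\frac{q_nS_n}{C_n}.
\end{gather*}
The estimators of \cite{MSZ} are a zero $\hat\beta$ of $U$ and $\hat m_0(t)=\hat m_0(t;\hat\beta)$, where
\[
\hat m_0(t;\beta)=\frac1{S_n(t)}\int_t^\tau S_n(u)B_n(u;\beta)\,du,\qquad
U(\beta)=\En\int(Z-\bar Z)\{\hat m_0(t;\beta)\,dN-Ye^{-\beta^\top Z}dt\}.
\]

Let $\beta_*$ and $m$ be the true values of $\beta$ and $m_0$, and put $w=e^{-\beta_*^\top Z}$. Replacing $\En$ by $\E$ and $\beta$ by $\beta_*$ turns $C_n,\bar Z,B_n,\Lambda_n,S_n,q_n,\tilde Z$ into functions that we call $H,\mu,B,\Lambda,S,q,\tilde\mu$. Put $h_n=\bar Z+\tilde Z$, $h=\mu+\tilde\mu$ and $g=S/H$. The conditions of \cite{MSZ} are as follows.
\begin{enumerate}
\item[C1] The support of $T$ ends no later than that of $C$.
\item[C2] $Z$ is bounded.
\item[C3] $m\in C^1[0,\tau]$.
\item[C4] $A=\E\int(Z-\mu)^{\otimes2}Yw\,dt$ is nonsingular.
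\item[C5] $\hat p\to p\in(0,1]$.
\end{enumerate}
By \eqref{model} and C1, every conditional law of $T$ ends at $\tau$. Thus $m>0$ on $[0,\tau)$ and $m(\tau)=0$. The conditional hazard on $[0,\tau)$ is $(w+m')/m$, so the counting process martingale $M$ satisfies
\begin{equation}\label{M}
m\,dM=m\,dN-Y(w+m')\,dt .
\end{equation}

The limits are expressed through
\begin{gather*}
\nu(t)=\frac{1}{S(t)m(t)}\int_t^\tau g\,\E(ZYw)\,du,\qquad A_*=\E\int(Z-\mu)(Z-\nu)^\top Yw\,dt,\\
\zeta=\int(Z-h)m\,dM,\qquad \varphi(t)=m(t)\nu(t)^\top A_*^{-1}\zeta-\frac1{S(t)}\int_t^\tau gm\,dM,\qquad\varphi(\tau)=0,\\
\Gamma(f_1,f_2)=\Cov(f_1,f_2)+\frac{1-p}{p}\Cov\{(1-\delta)f_1,(1-\delta)f_2\}.
\end{gather*}
Let $\Sigma=\Gamma(\zeta,\zeta)$, and call its two terms $\Sigma_1$ and $\Sigma_2$. If $C$ is independent of $Z$, then $S$ is the survival function of $T$ and $g(u)\E\{ZY(u)w\}=\E\{Zw\Pr(T>u|Z)\}$. In that case \eqref{model} gives $\nu=\mu$ and $A_*=A$.

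With $\hat w=e^{-\hat\beta^\top Z}$ and $\hat\eta=-(1-\delta)\int(Z-h_n)Y(\hat w\,dt+d\hat m_0)$, the variance estimators are
\begin{gather*}
\hat A=\En\int(Z-\bar Z)^{\otimes2}Y\hat w\,dt,\qquad
\hat\Sigma_1=\En\int(Z-h_n)^{\otimes2}Y\hat m_0\,(\hat w\,dt+d\hat m_0),\\
\hat\Sigma_2=\frac{1-\hat p}{\hat p}\big\{\En\hat\eta^{\otimes2}-(\En\hat\eta)^{\otimes2}\big\}.
\end{gather*}
We also name two tail conditions, of which the second implies the first:
\[
\text{C6}\quad\int\frac{S^2m}{H}\,dt<\infty,\qquad\qquad\text{C7}\quad\int\frac mH\,dt<\infty .
\]

\begin{theorem}\label{main}
Assume C1--C5, with $A_*$ in place of $A$ in C4. For (ii) and (iii), assume also C6.

(i) Almost surely, for all large $n$, $U$ has exactly one zero $\hat\beta$ in a fixed ball around $\beta_*$. Moreover $\hat\beta\to\beta_*$ and $\sup_{[0,\tau]}|\hat m_0-m|\to0$ almost surely.

(ii) $n^{1/2}(\hat\beta-\beta_*)$ converges in law to $N\{0,A_*^{-1}\Sigma(A_*^{-1})^\top\}$. In probability, $\hat A\to A$, $U'(\hat\beta)\to A_*$ and $\hat\Sigma_1+\hat\Sigma_2\to\Sigma$.

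(iii) For every $s<\tau$, $n^{1/2}(\hat m_0-m)$ converges weakly, in the uniform norm on $[0,s]$, to a centred Gaussian process with covariance $\Gamma\{\varphi(t_1),\varphi(t_2)\}$. Under C7 this holds on $[0,\tau]$.
\end{theorem}

The proof is in the Appendix. Existence is meant for large $n$, as in the proof in \cite{MSZ}. The statement departs from the printed one in four ways.

(a) \emph{Finite variances.} The printed theorem presupposes finite variances, which C1--C5 do not ensure (Example 1). Apart from one boundary case, C6 is exactly this presupposition. Indeed, if $\zeta$ and $\varphi(0)$ have finite variances, so does $\int gm\,dM$. This martingale has integrable variation, since $\E\int gm\,dN=\int S(B+m')\,dt<\infty$. Its variance, finite or not, is therefore
\[
\int\frac{S^2m}{H}\,(B+m')\,dt .
\]
The bound $m(t)\le w(\tau-t)$ forces $m'(\tau)\ge-\operatorname{ess\,inf}w$. Unless equality holds, $B+m'$ is bounded away from zero near $\tau$, and C6 follows. When equality holds, finite variances do not suffice (Example 3). C6 is automatic if $C$ is independent of $Z$ and $\Pr(C\ge\tau)>0$, because $g$ is then bounded.

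(b) \emph{The endpoint.} The printed part (iii) covers $[0,\tau]$ with no further condition. This is false even under C6 (Example 1).

(c) \emph{The slope.} The printed formulas have $A$ and $\mu$ in place of $A_*$ and $\nu$. They agree with ours when $C$ is independent of $Z$, but can be wrong otherwise (Example 2).

(d) \emph{A misplaced weight.} The printed $\hat\Sigma_2$ has $\xi_i/\hat p$ inside the square in its first term. That multiplies the term by $1/\hat p$, and so changes any nonzero limit when $p<1$.

\section{Counterexamples}

In all three examples $Z$ is Bernoulli$(1/2)$, $\tau=1$, and C1--C5 hold. In the first two, $\Pr(T>t|Z)=(1-t)^{1+2Z}$, so that $m(t)=(1-t)/2$ and $w=2^Z$.

\medskip\noindent\emph{Example 1.} Let $C$ be independent of $(T,Z)$, with $\Pr(C>t)=(1-t)^b$ and $b>0$. Then $S\asymp1-t$ and $g=(1-t)^{-b}$. So C6 means $b<3$, and C7 means $b<1$.

Suppose that $b\ge3$. By \eqref{R} below, $q$ is strictly increasing, so $\tilde\mu=qg\asymp(1-t)^{-b}$ near $1$. A subject censored at $x$ near $1$ has $\zeta\asymp(1-x)^{1-b}$, and such subjects have density of order $(1-x)^b$. Hence $\E\zeta^2=\infty$.

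Suppose that $b\ge1$, and choose $t_n$ with $nH(t_n)=1$. With probability tending to $e^{-1}$, nobody is at risk at $t_n$. Then $\hat m_0(t_n)=0$, and
\[
n^{1/2}|\hat m_0(t_n)-m(t_n)|\asymp n^{1/2-1/(1+b)} .
\]
For $b>1$ the process in (iii) is thus not even bounded in probability on $[0,1]$. For $b=1$ it has no continuous limit, since it vanishes at $1$. Both tail conditions are sharp in this family.

\medskip\noindent\emph{Example 2.} Let $C=c\in(0,1)$ when $Z=1$, and $C=1$ when $Z=0$. Then $g=1$ up to $c$ and $g$ is constant afterwards, so C6 holds. By \eqref{q} below, $h=1/2$ on $[0,c)$. Formula \eqref{slope} gives $A_*=\frac12\int_0^c(1-t)^3dt\sim c/2$ as $c\to0$. The integrand of $A$ equals $3/8$ at $0$ and vanishes after $c$, so $A\sim3c/8$. Since $\Sigma>0$, the true variance $\Sigma/A_*^2$ differs from the printed $\Sigma/A^2$ for small $c$.

\medskip\noindent\emph{Example 3.} Let $T\equiv1$ and $\beta_*=0$, with $C$ as in Example 1. All the limiting variances are zero, and C6 means $b<2$. Here $\hat\beta=0$, and $\hat m_0(0)$ is the largest censoring time in the subcohort. Its error has order $n^{-1/b}$, so (iii) fails at $t=0$ for every $b\ge2$.

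\section{Concluding Remarks}

The proof uses the design only through the boundedness of the weights and the independence and unbiasedness obtained by conditioning. The unit weights of the failures enter only in elementary bounds. We do not claim that C7, or C6 in the boundary case, is necessary for every distribution. When censoring depends on $Z$ and $A_*$ is singular, we make no claim.

\section{Appendix}

The letter $K$ denotes finite constants. Put $R=Sm$, $\gamma(t)=\int_t^\tau S^2m/H\,du$ and $\tau_n=\max\{X_i:\pi_i>0\}$. By \eqref{M}, $m\,d\Lambda=(B+m')\,dt$, and $K^{-1}\le B\le K$ by C2. Hence
\begin{equation}\label{R}
R(t)=\int_t^\tau SB\,du,\qquad R\,dq=\E\{(Z-\mu)Yw\}\,dt,\qquad R(t)^2=2\int_t^\tau RSB\,du\le KH(t)\gamma(t).
\end{equation}
The variable
\[
\ell_t=1-\int_0^t\frac{dN-Y\,d\Lambda}{S}=\frac{1-N(t)}{S(X\wedge t)}
\]
is nonnegative, has mean one, and equals $1/S(t)$ almost surely on $\{X\ge t\}$. Therefore
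\begin{equation}\label{q}
g\ge1,\qquad q(t)=\E Z-\E(Z\ell_t),\qquad |q|\le K .
\end{equation}
In particular $|Z-h|\le Kg$. Under C6, $\zeta$ and $\varphi(t)$ are thus centred and square integrable.

For each $n$ we condition on the $\xi_i$. The subcohort and its complement become two independent i.i.d.\ samples, and $\En f$ is the cohort mean of $\delta f$ plus the subcohort mean of $(1-\delta)f$. So $\En f$ has mean $\E f$, obeys the weak law of large numbers, and satisfies
\[
n\Var(\En f)=\Var f+\frac{1-\hat p}{\hat p}\Var\{(1-\delta)f\}.
\]
Apply the ordinary central limit theorem to the two samples, the second being negligible if $p=1$. For every square integrable vector $f$ we get
\begin{equation}\label{clt}
n^{1/2}(\En-\E)f\to N\{0,\Gamma(f,f)\}\quad\text{in law}.
\end{equation}

\subsection*{Proof of Theorem \ref{main}(i)}

For bounded $f$, Hoeffding's inequality and the Borel--Cantelli lemma give $\En f\to\E f$ almost surely. By monotonicity, as in the Glivenko--Cantelli theorem, $\En\{fY(t)\}$ and $\En\{fN(t)\}$ converge uniformly in $t$. So $C_n,\bar Z,B_n(\cdot\,;\beta_*)$ converge to $H,\mu,B$ uniformly on each $[0,s]$, $s<\tau$. Replacing integrands by their uniform limits, we get the same for $\Lambda_n$ and $S_n$, and then for $q_n$ and $h_n$.

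Fubini's theorem gives $\int S_n\hat m_0(\cdot\,;\beta)\,dq_n=\int q_nS_nB_n\,dt$, that is,
\[
U(\beta)=-\En\int(Z-h_n)Ye^{-\beta^\top Z}\,dt .
\]
Here $h_n$ is free of $\beta$. Also $C_n|\tilde Z|\le S_n|q_n|\le K$, because $S_n$ decreases. Thus $U''$ is bounded by a constant near $\beta_*$, and bounded convergence applies to $U(\beta_*)$ and $U'(\beta_*)$.

To identify the limits, let $f$ be a bounded function of $Z$ and put $\nu_f(t)=R(t)^{-1}\int_t^\tau g\,\E(fYw)\,du$. By Fubini's theorem, $\E\int\tilde\mu fYw\,dt=\int\nu_fR\,dq$. So \eqref{R} gives
\begin{equation}\label{slope}
\E\int(Z-h)fYw\,dt=\E\int(Z-\mu)(f-\nu_f)Yw\,dt .
\end{equation}
Since $\nu_1=1$ and $\nu_Z=\nu$, we obtain $U(\beta_*)\to0$ and $U'(\beta_*)\to A_*$.

For large $n$, therefore, $\beta\mapsto\beta-A_*^{-1}U(\beta)$ maps a small fixed closed ball around $\beta_*$ into itself, with Lipschitz constant at most $1/2$. Its unique fixed point $\hat\beta$ satisfies $|\hat\beta-\beta_*|\le2|A_*^{-1}U(\beta_*)|\to0$. It follows that $U'(\hat\beta)\to A_*$, and $\hat A\to A$ by bounded convergence.

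Near $\beta_*$, the function $\hat m_0(t;\beta)$ and its first two derivatives in $\beta$ are bounded by $K(\tau-t)$. At $\beta_*$, bounded convergence shows that the function tends to $m$ and its gradient to $-m\nu$, uniformly on each $[0,s]$ and hence on $[0,\tau]$. Taylor's formula now gives
\begin{equation}\label{taylor}
\hat\beta-\beta_*=-\{A_*+o(1)\}^{-1}U(\beta_*),\qquad
\hat m_0=\hat m_0(\cdot\,;\beta_*)-\{m\nu+o(1)\}^\top(\hat\beta-\beta_*),
\end{equation}
uniformly on $[0,\tau]$. This proves (i). \qed

\subsection*{Replacing random integrands}

Let $k$ be a deterministic function for which the measure $\sigma^2(I)=\E\int_Ik^2m^2\,dN$ is finite. We shall use $k=1$, $k=g$ under C6, and $k=1/H$ under C7. For an interval $I$ put
\[
W_n^k(t)=n^{1/2}\,\En\int_0^tkm\,dM,\qquad \omega(I)=\sup_{J\subset I}\Big|\int_JdW_n^k\Big|,
\]
where $J$ ranges over intervals and $W_n^k(\tau)=W_n^k(\tau-)$.

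\begin{lemma}\label{osc}
$\E\,\omega(I)^2\le K\sigma^2(I)$, and $W_n^k$ is asymptotically equicontinuous on $[0,\tau]$.
\end{lemma}

\begin{proof}
We use two consequences of convexity, symmetrization and contraction \cite[Chapters 4 and 6]{LeT}. Let $\Phi$ be convex and nondecreasing, and let $\epsilon_i$ be independent random signs. For independent integrable processes $V_i$, fixed functions $v_i$ and numbers $|c_i|\le1$,
\[
\E\Phi\big(\|\textstyle\sum(V_i-\E V_i)\|\big)\le\E\Phi\big(2\|\sum\epsilon_iV_i\|\big),\qquad
\E\Phi\big(\|\sum\epsilon_ic_iv_i\|\big)\le\E\Phi\big(\|\sum\epsilon_iv_i\|\big)
\]
in the supremum norm. Let $L_i(t)=\int_{I\cap[0,t]}km\,dM_i$. Apply the first inequality to $\pi_iL_i$, whose means sum to zero. Apply the second, given the data, with $c_i=\hat p\pi_i$. This removes the weights and leaves the martingale $\sum\epsilon_iL_i$. Doob's inequality then gives, for $a\ge0$,
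\[
\E\{\omega(I)-a\}_+^2\le4\,\E\Big\{\frac{4}{\hat p\sqrt n}\Big|\sum_i\epsilon_iL_i(\tau-)\Big|-a\Big\}_+^2 .
\]
Taking $a=0$ proves the first claim.

For $a>0$, the central limit theorem and convergence of second moments show that the right side tends to its Gaussian value. This is at most $K\sigma^4(I)/a^2$, since $(x-a)_+^2\le x^4/a^2$. Split $[0,\tau)$ into $r$ intervals of equal $\sigma^2$-measure. The probability that $\omega>2a$ on one of them has upper limit at most $K/(ra^4)$. Let $r\to\infty$.
\end{proof}

Fix $\varepsilon\in(0,1)$. From now on $K$ may depend on $\varepsilon$, but not on $n$, $j$ or $t$. Define the intervals
\[
I_j=\{t<\tau:\ a_j\le H(t)<a_{j+1}\},\qquad a_j=\varepsilon j^4/n,\qquad j\ge1 .
\]
Let $\|e\|_j$ be the supremum of $|e|$ plus the total variation of $e$, both on $I_j\cap[0,\tau_n]$. Call $e_n$ \emph{small} if $\|e_n\|_j\le K/j$ for all $j$. Smallness is preserved by sums, by Lipschitz maps fixing $0$, and by multiplication by processes with $\|\cdot\|_j\le K$.

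\begin{lemma}\label{grid}
On an event $\Omega_n$ of probability at least $1-2\varepsilon$, the following hold.

(a) The $I_j$ cover $[0,\tau_n]\setminus\{\tau\}$, and $nH\le K$ on $(\tau_n,\tau)$.

(b) The ratios $C_n/H$, $S_n/S$ and their reciprocals differ from $1$ by small processes. The processes $\bar Z-\mu$, $q_n-q$ and $q_n(\cdot-)-q$ are small, and $\|q\|_j\le K$.

(c) $\sum_{t\in I_j}\{\Delta\Lambda_n(t)\}^2\le Kj^{-5}$.
\end{lemma}

\begin{proof}
Since $\Pr\{H(X)<u\}\le u$, the covering fails with probability at most $\varepsilon$. Almost surely, failures before $\tau$ are distinct and avoid the endpoints of the $I_j$.

On $I_j$ we have $a_j\le H\le16a_j$, and $H$ varies by at most $15a_j/j$. For bounded $f\ge0$, let $V_n$ be either of the monotone processes
\begin{equation}\label{two}
\En\{fY(t)\}/a_j,\qquad \En\int_0^tf\,dN/H .
\end{equation}
On $I_j$ its mean varies by at most $K/j$. Its variance is at most $K/(na_j)\le Kj^{-4}$; for the second process, use $\E\int_0^tdN/H^2\le1/H(t)$. Apply Chebyshev's inequality at the two ends of $I_j$, taking limits from inside at open ends. By monotonicity,
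\[
\Pr\Big\{\sup_{I_j}|V_n-\E V_n|>\frac{c+K}{j}\Big\}\le\frac{K}{c^2j^2}.
\]
Sum over $j$ and over the finitely many $f$ used below, splitting signed coordinates into positive and negative parts. For large $c$ the sum is at most $\varepsilon$. This defines $\Omega_n$. On it, the monotone $V_n$ varies by at most $K/j$ on $I_j$, so $V_n-\E V_n$ is small.

As $\|a_j/H\|_j\le2$, both $C_n/H-1$ and $(\En-\E)(ZY)/H$ are small, and $\|\mu\|_j\le K$. The bound $|C_n/H-1|\le K/j$ holds on all of $I_j$. So $C_n$ can vanish there only if $j\le K$, which completes (a). On $[0,\tau_n]$ we have $nC_n\ge1$, and hence
\[
C_n/H\ge\max\{1-K/j,\ (j+1)^{-4}\}.
\]
The right side is bounded away from zero. Thus $H/C_n-1$ is small, and then so is $\bar Z-\mu$.

Next,
\begin{align*}
\Lambda_n(t)-\Lambda(t)&=(\En-\E)\int_0^t\frac{dN}H+\En\int_0^t\Big(\frac H{C_n}-1\Big)\frac{dN}H,\\
q_n(t)-q(t)&=(\En-\E)\int_0^t\frac{Z-\mu}{g}\,\frac{dN}H+\En\int_0^t\Big\{(Z-\bar Z)\frac S{S_n}-(Z-\mu)\Big\}\frac{dN}{gH}.
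\end{align*}
Since $g\ge1$, each first term is a centred process of the form \eqref{two}, and is small. The measures $\En\,dN/H$ and $\E\,dN/H$ give mass at most $K/i$ to $I_i$. For $t\in I_j$, the last term of the first line therefore has variation at most $\sum_{i\ge j}K/i^2\le K/j$ on $[0,t]$. So $\Lambda_n-\Lambda$ is small, as are $S_n/S-1$ and $S/S_n-1$. The same estimate now applies to the second line.

The mass bounds also show that $q$, $q_n$ and $\Lambda_n$ have variation at most $K/j$ on $I_j$. This gives the rest of (b). It also gives (c), because $\Delta\Lambda_n=1/(nC_n)\le Kj^{-4}$ at a failure in $I_j$.
\end{proof}

\begin{lemma}\label{sub}
If $e_n$ is small on $\Omega_n$ for every $\varepsilon$, then $\sup_t|\int_t^\tau e_n\,dW_n^k|=o_p(1)$.
\end{lemma}

\begin{proof}
The process $W_n^k$ is constant after $\tau_n$. On $\Omega_n$, integration by parts on each $I_j$ bounds the supremum by $K\sum_j\omega(I_j)/j$. By Lemma \ref{osc} and the Cauchy--Schwarz inequality, for every $r$,
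\[
\E\sum_j\frac{\omega(I_j)}j\le K\sum_{j\le r}\sigma(I_j)+K\sigma([0,\tau))\Big(\sum_{j>r}j^{-2}\Big)^{1/2}.
\]
For fixed $j$ and $s<\tau$, we have $I_j\subset(s,\tau)$ for large $n$, so $\sigma(I_j)\to0$. Let $n\to\infty$, then $r\to\infty$, then $\varepsilon\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}(ii)}

Put $D=\hat m_0(\cdot\,;\beta_*)-m$ and $g_n=S_n/C_n$. Integrate $d(S_nm)$ over $(t,\tau_n]$, using $\Delta S_n=-S_n(e^{\Delta\Lambda_n}-1)$ and \eqref{M}. For $t\le\tau_n$ this gives
\begin{equation}\label{D}
S_n(t)D(t)=-\En\int_t^\tau g_nm\,dM-\rho_n(t),
\end{equation}
where
\[
\rho_n(t)=S_n(\tau_n)m(\tau_n)+\sum_{t<u<\tau}S_n(u)m(u)\{e^{\Delta\Lambda_n(u)}-1-\Delta\Lambda_n(u)\}
\]
is nonnegative and nonincreasing. On $\Omega_n$, Lemma \ref{grid} and the bound $R^2\le KH\gamma$ yield
\begin{equation}\label{rho}
n^{1/2}\rho_n(0)\le K\sup_{\{t:\,nH(t)\le K\}}\gamma^{1/2}+K\sum_jj^{-3}\sup_{I_j}\gamma^{1/2}\longrightarrow0 .
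\end{equation}
Here empty suprema are zero, and $R(\tau_n)$ is bounded through its limit from the right. The convergence holds by dominated convergence, since $\gamma(\tau-)=0$ under C6.

Since $\En\{(Z-\bar Z)Y\}=0$, we have $U(\beta_*)=\En\int(Z-\bar Z)m\,dM+\int S_nD\,dq_n$. Inserting \eqref{D} and changing the order of integration, we get
\begin{equation}\label{U}
U(\beta_*)=\En\int\{Z-\bar Z(t)-q_n(t-)g_n(t)\}\,m\,dM-\int\rho_n\,dq_n .
\end{equation}
Because $\rho_n$ is monotone, the last term has norm at most $\rho_n(0)\sup|q_n|=o_p(n^{-1/2})$. By Lemma \ref{grid}, $\bar Z-\mu$ and $q_n(\cdot-)g_n/g-q$ are small. Lemma \ref{sub}, with $k=1$ and $k=g$, gives
\begin{equation}\label{lin}
n^{1/2}U(\beta_*)=n^{1/2}\,\En\zeta+o_p(1).
\end{equation}
Asymptotic normality follows from \eqref{clt} and \eqref{taylor}.

It remains to treat $\hat\Sigma_1$ and $\hat\Sigma_2$. The martingale isometry and \eqref{M} give
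\[
\Sigma_1=\E\int(Z-h)^{\otimes2}Ym\,(w\,dt+dm),\qquad (1-\delta)\zeta=-(1-\delta)\int(Z-h)Y(w\,dt+dm).
\]
First cut all integrals at $s<\tau$. On $[0,s]$, $h_n\to h$ and $\hat m_0\to m$ uniformly, while $h$ and $\hat m_0$ have variation $O(1)$. Replace each integrand by its limit and integrate by parts. The integrals for the individual subjects then converge, uniformly over subjects, and the law of large numbers handles their averages.

So it suffices to make the parts beyond $s$ negligible as $s\uparrow\tau$. On $\Omega_n$, for $t\le\tau_n$ and $\hat\beta$ near $\beta_*$, Lemma \ref{grid} and the definition of $\hat m_0$ give
\[
|Z-h_n|\le Kg,\qquad \hat m_0\le Km,\qquad |\hat w\,dt+d\hat m_0|\le K(dt+m\,d\Lambda_n).
\]
Let $J_n=\En\int_s^\tau g^2m^2\,dN$, which has mean at most $K\gamma(s)$. The tail of $\hat\Sigma_1$ is at most $K\{\gamma(s)+J_n\}$. The tail of $\hat\eta$ is at most $K\{\int_s^\tau gY\,dt+Q(X)\}$, where $Q(x)=\int_s^\tau I(t\le x)gm\,d\Lambda_n$. For these two terms,
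\begin{gather*}
\E\Big(\int_s^\tau gY\,dt\Big)^2=2\int_s^\tau g(t)\int_t^\tau S\,du\,dt\le K\gamma(s),\\
\En Q(X)^2\le2\,\En\int_s^\tau Qgm\,dN\le2\{\En Q(X)^2\}^{1/2}J_n^{1/2}.
\end{gather*}
The second line, which is the usual proof of Hardy's inequality, gives $\En Q(X)^2\le4J_n$. The tail of $\Sigma_1$ and the second moment of the tail of $(1-\delta)\zeta$ are likewise at most $K\gamma(s)$. Since $\gamma(s)\to0$, Markov's inequality completes the proof. \qed

\subsection*{Proof of Theorem \ref{main}(iii)}

Apply Lemma \ref{sub} to \eqref{D}, with $k=g$ and $e_n=g_n/g-1$. Together with \eqref{taylor}, \eqref{rho} and \eqref{lin}, this gives
\[
n^{1/2}\{\hat m_0(t)-m(t)\}=n^{1/2}\,\En\varphi(t)+o_p(1)
\]
uniformly on $[0,s]$. Finite-dimensional convergence follows from \eqref{clt}. Asymptotic equicontinuity follows from Lemma \ref{osc}, because $m\nu$ and $1/S$ are continuous on $[0,s]$.

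Now assume C7. Then $m(t)^2=-2\int_t^\tau mm'\,du\le KH(t)\int_t^\tau m/H\,du$. The estimate \eqref{rho}, with $m$ in place of $R$, therefore gives
\[
\sup_{t\ge\tau_n}m(t)+\sum_um(u)\{\Delta\Lambda_n(u)\}^2=o_p(n^{-1/2}).
\]
The left side bounds $\rho_n(t)/S_n(t)$ for $t\le\tau_n$, and $|D(t)|=m(t)$ for $t>\tau_n$.

Divide \eqref{D} by $S_n(t)$. The factor $S_n(u)/S_n(t)$ decreases in $u$ and lies in $[0,1]$, so integration by parts removes it. Lemma \ref{sub}, with $k=1/H$, gives
\[
\sup_{t\ge s}n^{1/2}|D(t)|\le\sup_{s\le t<v<\tau}\Big|\int_{(t,v]}\frac H{C_n}\,dW_n^{1/H}\Big|+o_p(1)\le\omega([s,\tau))+o_p(1).
\]
By Lemma \ref{osc}, $\E\,\omega([s,\tau))^2\le K\int_s^\tau m/H\,dt$. Also $\sup_{t\ge s}n^{1/2}|\hat m_0(t)-\hat m_0(t;\beta_*)|\le(\tau-s)O_p(1)$. Both bounds vanish as $s\uparrow\tau$. So asymptotic equicontinuity, and with it weak convergence, extends to $[0,\tau]$. \qed

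\end{document}
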